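\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ddl}{\mathrm{DDL}}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\dia}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\cdia}{\blacklozenge}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\Le}{\mathsf{le}}
\newcommand{\Ex}{\mathsf{ex}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\edge}{\mathsf{edge}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\Run}{\mathsf{Run}}

\title{Deciding deliberation: Validity in deliberative dynamic logics over minor-closed classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Deliberative dynamic logic describes how agents with different views build a common argumentation framework, one argument at a time. We study its validity problem: is a formula true at the start of deliberation, whatever the views are? We let the graph of conflicts range over a minor-closed class, and find exactly when the problem is decidable. Assume at least two agents and the admissible, complete or preferred semantics. Then the basic logic is decidable if and only if the class omits an apex graph. Its extension with iteration is decidable if and only if the class omits a planar graph. Its $\mu$-calculus is decidable if and only if the class omits a path and a star. The answers are the same for finite, finitary and arbitrary views. In particular, with no restriction on the graph, the basic logic is undecidable, and its validities on finitary views have no recursive axiomatization.
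\end{abstract}

\section{Introduction}

We study what can be established about a deliberation without knowing the views of those who take part in it. The setting is the deliberative dynamic logic $\ddl$ of Pedersen and Dyrkolbotn \cite{PD}. Each agent holds an argumentation framework in the sense of Dung \cite{Dung}. A common framework grows from the empty one, and $\dia\phi$ says that some argument can be taken up so that $\phi$ results. Pedersen and Dyrkolbotn study model checking at the empty framework. They end by proposing stronger languages, from an iterated modality up to the $\mu$-calculus, and they raise the question of validity for these.

We answer this question for $\ddl$, for its iterated extension $\ddl^*$ and for its $\mu$-calculus $\ddl^\mu$. Validity means truth at the empty framework for all views whose graph of conflicts is drawn from a given minor-closed class $\C$. For two or more agents, under the admissible, complete or preferred semantics, we obtain the following.

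\begin{center}
\begin{tabular}{l@{\qquad}l}
Logic & Validity is decidable if and only if $\C$ omits\\ \hline
$\ddl$ & some apex graph\\
$\ddl^*$ & some planar graph\\
$\ddl^\mu$ & some path and some star
\end{tabular}
\end{center}

Thus on planar graphs $\ddl$ is decidable and $\ddl^*$ is not, while on forests $\ddl^*$ is decidable and $\ddl^\mu$ is not. Without restrictions all three are undecidable.

We know of no earlier result on the decidability of validity in these logics. Related work on incomplete frameworks \cite{BNRS} and on dynamic logics for adding arguments \cite{DMM} assumes a given finite set of arguments. In epistemic logic, iterating updates is known to cause undecidability \cite{MM}. The closest precedent for our classification is Seese's theorem that a class of graphs has bounded tree-width if its monadic second-order theory, with edge quantifiers, is decidable \cite{Seese}. That theorem gives no lower bound here, since our languages are much weaker. They have no equality and no variables for arguments, and they cannot mention attacks. They only observe the status of finitely many named arguments.

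Our decision procedures combine the shrinking technique of \cite{PD} with known theorems on tree-width, much as in \cite{Dunne,FG}. The main contribution lies in the lower bounds, and above all in the one for $\ddl$. It shows that boundedly many steps, during which only \emph{one} argument is observed, suffice to force a grid of any size.

Section~\ref{sec:back} collects background, and Section~\ref{sec:ddl} defines the logics and states the main theorem. Section~\ref{sec:dec} gives the decision procedures. Section~\ref{sec:grid} prepares the lower bounds, which are proved in Sections~\ref{sec:star}--\ref{sec:apex}. Section~\ref{sec:conc} lists some open questions.

\section{Background on argumentation and graph minors}\label{sec:back}

An \emph{argumentation framework} (AF) is a digraph $(S,E)$, and $x$ \emph{attacks} $y$ if $(x,y)\in E$. A set of arguments is \emph{admissible} if it attacks none of its own members and attacks every argument that attacks it. It is \emph{complete} if it also contains each argument all of whose attackers it attacks. The \emph{grounded} set is the least complete set, and the \emph{preferred} sets are the maximal admissible ones. The \emph{ideal} set is the largest admissible set contained in all preferred sets \cite{DMT}.

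Throughout, one of these five semantics is fixed, and the sets it selects are called \emph{extensions}. We write $\cdia p$ if some extension contains $p$, and $\cdia\neg p$ if some extension attacks $p$. We use the following facts about finite AFs. The first three are standard \cite{BG,Dung}, and the last is checked directly.

\begin{description}
\item[(S1)] All extensions are admissible, and some extension includes the grounded set.
\item[(S2)] In an acyclic AF, for $p\in S$, $\cdia p$ holds iff $\cdia y$ fails for every attacker $y$ of $p$, and $\cdia\neg p$ holds iff $\cdia p$ fails.
\item[(S3)] If $S'\subseteq S$ is not attacked from outside $S'$, then the extensions of the AF induced on $S'$ are exactly the intersections of $S'$ with extensions of $(S,E)$.
\item[(S4)] In each of the AFs $x\rightleftarrows p$ and $y\rightleftarrows x\to p$, the statements $\cdia p$ and $\cdia\neg p$ have the same truth value.
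\end{description}

A \emph{minor-closed class} is a non-empty class $\C$ of finite simple graphs that is closed under isomorphism, subgraphs and contraction of edges. A graph is \emph{apex} if deleting at most one vertex makes it planar. A \emph{star} is a graph $K_{1,n}$. We rely on the following theorems.

\begin{description}
\item[(G1)] $\C$ is defined by finitely many excluded minors \cite{RS20}.
\item[(G2)] If $\C$ omits a planar graph, then it has bounded tree-width \cite{RS5}.
\item[(G3)] If $\C$ omits an apex graph, then the tree-width of a connected graph in $\C$ is bounded by a computable function of its diameter \cite{Epp,DH}.
\item[(G4)] A countable graph has tree-width at most $k$ if all its finite subgraphs do \cite{KT}.
\item[(G5)] Given $k$ and a sentence of weak monadic second-order logic (WMSO), one can decide whether the sentence has a countable model of tree-width at most $k$.
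\end{description}
Here (G5) is Courcelle's reduction \cite{Cou} to Rabin's theorem \cite{Rabin}. It covers quantification over finite sets because elements can be represented by nodes of the binary tree, where finiteness is monadically definable.

\section{Deliberative dynamic logic and its extensions}\label{sec:ddl}

Fix a countably infinite set $\Pi$ of arguments and a finite set $\mathcal A$ of at least two agents. A \emph{basis} is a family $\B=(V_a)_{a\in\mathcal A}$ of views $V_a\subseteq\Pi\times\Pi$. Put $L=\bigcap_aV_a$ and $U=\bigcup_aV_a$. Attacks in $L$ are \emph{mandatory}, and those in $U\setminus L$ are \emph{optional}. Every pair $L\subseteq U$ arises from some basis. A basis is \emph{unanimous} if $L=U$, \emph{finite} if $U$ is finite, and \emph{finitary} if each argument has finitely many attackers in $U$.

\begin{definition}
A \emph{state} of $\B$ is a finite AF $(S,E)$ with $S\subseteq\Pi$ and $L|_S\subseteq E\subseteq U|_S$. There is a \emph{$p$-step} from a state $(S,E)$ to a state $(S',E')$ if $S'=S\cup\{p\}$ and $E\subseteq E'$. A \emph{step} is a $p$-step for some $p\in\Pi$. The \emph{initial state} is $(\emptyset,\emptyset)$.
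\end{definition}

This is the part of the Kripke model of \cite{PD} that is reachable from the initial state. A step may take up an argument that is already present, so every non-empty state has a step to itself. The state $(S',E')$ is reachable from $(S,E)$ iff $S\subseteq S'$ and $E\subseteq E'$, and we then say that it lies \emph{above} $(S,E)$.

\begin{lemma}\label{lem:conf}
Any two successors of a state have a common successor.
\end{lemma}
\begin{proof}
For $(S_1,E_1)$ and $(S_2,E_2)$, take $(S_1\cup S_2,\ E_1\cup E_2\cup L|_{S_1\cup S_2})$. \qed
\end{proof}

The formulas of $\ddl$ are given by
$$\phi::=\cdia\alpha\mid\neg\phi\mid\phi\wedge\phi\mid\langle p\rangle\phi\mid\dia\phi,$$
where $p\in\Pi$ and $\alpha$ is a formula of three-valued {\L}ukasiewicz logic over $\Pi$. An extension gives the value $1$ to its members, $0$ to the arguments it attacks and $\frac12$ to the rest of $\Pi$. The atom $\cdia\alpha$ holds at a state if some extension of that state gives $\alpha$ the value $1$. The modalities $\langle p\rangle$ and $\dia$ quantify existentially over $p$-steps and over all steps, and their duals are $[p]$ and $\bx$.

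The language $\ddl^*$ adds $\dia^*\phi$, which says that $\phi$ holds at some state above the present one. Its dual is $\bx^*$. The language $\ddl^\mu$ adds least fixed points $\mu X.\phi$, with $X$ positive in $\phi$. It includes $\ddl^*$, since $\dia^*\phi$ is $\mu X.(\phi\vee\dia X)$.

\begin{definition}
The \emph{conflict graph} $G(\B)$ consists of the edges $\{x,y\}$ with $(x,y)\in U$ and $x\ne y$, together with their endpoints. We call $\B$ a \emph{$\C$-basis} if all finite subgraphs of $G(\B)$ belong to $\C$. We write $\B\vDash\phi$ if $\phi$ is true at the initial state of $\B$. A formula is \emph{valid} on a family $\K$ of bases if $\B\vDash\phi$ for all $\B\in\K$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\C$ be a minor-closed class, and let $\K$ be the family of all $\C$-bases, of all finitary ones, or of all finite ones. With at least two agents, under the admissible, complete or preferred semantics, validity on $\K$ is decidable
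\begin{enumerate}
\item for $\ddl$ iff some apex graph is not in $\C$;
\item for $\ddl^*$ iff some planar graph is not in $\C$;
\item for $\ddl^\mu$ iff some path and some star are not in $\C$.
\end{enumerate}
Under the grounded and ideal semantics, (1) and (2) hold as stated, and (3) holds if $\C$ is closed under disjoint unions.
\end{theorem}

\section{Decision procedures}\label{sec:dec}

In this section $\C$ and $\K$ are as in Theorem~\ref{thm:main}. Since the languages have negation, it suffices to decide whether $\B\vDash\phi$ for some $\B\in\K$.

\begin{lemma}\label{lem:mso}
Given $k$ and $\phi\in\ddl^*$, one can decide whether $\B\vDash\phi$ for some $\B\in\K$ such that $G(\B)$ has tree-width at most $k$.
\end{lemma}
\begin{proof}
Represent $\B$ by a structure on the disjoint union of $\Pi$ and $U$. It has relations for the source and target of an attack, and predicates for $\Pi$, for $L$ and for each argument named in $\phi$. If $G(\B)$ has tree-width at most $k$, this structure has tree-width at most $k+2$.

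A WMSO sentence can say that a countable structure represents a basis, and that this basis is finite or finitary. It can also say that a given finite graph is not a minor of $G(\B)$, by quantifying over finite branch sets. By (G1) and (G4), it can therefore say that $\B\in\K$ and that $G(\B)$ has tree-width at most $k$.

States are finite sets of elements. Steps, the relation ``above'' and the five notions of extension are all WMSO-definable. Given an extension, the value of $\alpha$ is determined by a finite truth table. So $\phi$ translates inductively into WMSO, and (G5) applies. \qed
\end{proof}

The next lemma is a variant of the shrinking theorem of \cite{PD}. For $D\subseteq\Pi$, let $\B_D$ be the basis with views $V_a|_D$.

\begin{lemma}\label{lem:shrink}
Let $P$ be the set of arguments named in $\phi$, and let $P\subseteq D$. Then $\B\vDash\phi$ iff $\B_D\vDash\phi$ in each of the following cases.
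\begin{enumerate}
\item[(a)] $\phi\in\ddl$ has modal depth $n$, and $D$ contains every argument with a directed $U$-path of length at most $n$ to $P$.
\item[(b)] $\phi\in\ddl^\mu$, and $D$ contains every argument with a directed $U$-path to $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\pi(S,E)=(S,E|_D)$ sends $p$-steps of $\B$ to $p$-steps of $\B_D$. Conversely, a $p$-step from $\pi(S,E)$ to $(S',E')$ is the image of the $p$-step from $(S,E)$ to $(S',E\cup E'\cup L|_{S'})$.

By (S3), the atoms of $\phi$ depend only on the part of a state from which $P$ can be reached along attacks. In case (b), $\pi$ leaves this part unchanged, so $\pi$ is a bisimulation. In case (a), it leaves this part unchanged when $|S|\le n$, so $\pi$ is a bisimulation up to depth $n$. \qed
\end{proof}

Note that $\B\vDash\phi$ is decidable for finite $\B$ and $\phi\in\ddl^\mu$. Indeed, identifying all arguments that occur neither in $U$ nor in $\phi$ gives a finite bisimilar model.

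\begin{proposition}\label{prop:dec}
Under all five semantics, each of the three conditions in Theorem~\ref{thm:main} implies decidability of the corresponding logic.
\end{proposition}
\begin{proof}
Part (2) follows from (G2), (G4) and Lemma~\ref{lem:mso}.

For (1), let $\phi$ have modal depth $n$, and suppose $\B\vDash\phi$ with $\B\in\K$. Let $D$ consist of $P$ and all arguments within distance $n$ of $P$ in $G(\B)$. Then $\B_D\in\K$, and $\B_D\vDash\phi$ by Lemma~\ref{lem:shrink}. Every finite subgraph of $G(\B_D)$ extends to a finite subgraph in which each vertex is within distance $n$ of $P$. The components of the latter belong to $\C$ and have diameter less than $|P|(2n+1)$. By (G3) and (G4), the tree-width of $G(\B_D)$ has a bound computable from $\phi$. Now apply Lemma~\ref{lem:mso}.

For (3), suppose that $\C$ omits $K_{1,m}$ and the path on $m$ vertices. Then each component of $G(\B)$ has at most $m^m$ vertices. By Lemma~\ref{lem:shrink}(b), we need only consider bases whose attacks lie within a set of at most $|P|m^m$ arguments. Up to renaming outside $P$ there are finitely many of these. We list the $\C$-bases among them by (G1) and check each. \qed
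\end{proof}

\section{Machines and grids}\label{sec:grid}

Let $M$ be a deterministic Turing machine, started on cell $0$ of a blank two-way tape. The \emph{content} of a cell is its symbol, together with the machine state if the head is there. We normalize $M$ as follows. Cell $0$, and no other cell, carries a permanent mark. The machine makes at least one move, and it halts only on cell $0$. The content of that cell is then one of two special values, $\yes$ or $\no$, and nothing changes afterwards. Let $\Run$ be the set of marked contents other than these two.

\begin{definition}
A language is \emph{hard on $\C$} if from each $M$ one can compute a formula $\phi_M$ of the language such that
\begin{itemize}
\item if $M$ answers $\yes$, then $\B\vDash\phi_M$ for some finite $\C$-basis $\B$;
\item if $M$ answers $\no$, then $\B\vDash\phi_M$ for no basis $\B$ at all.
\end{itemize}
\end{definition}

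The machines that answer $\yes$ and those that answer $\no$ are recursively inseparable. So hardness makes validity undecidable on each of the three families $\K$ in Theorem~\ref{thm:main}.

We use a standard encoding of the computation as an array. Let $\Sigma$ consist of all contents and all pairs of contents, let $\#\notin\Sigma$, and let $\flat$ be the blank content. Define $f:(\Sigma\cup\{\#\})^2\to\Sigma$ as follows, where $u,v,v'$ are contents.
\begin{itemize}
\item $f(\#,\#)$ is the initial content of cell $0$.
\item $f(u,v)=(u,v)$, $f(\#,v)=(\flat,v)$ and $f(u,\#)=(u,\flat)$.
\item $f((u,v),(v,v'))$ is the next content of a cell with content $v$ and neighbours $u$ and $v'$. Here $\#$ may replace the first pair, with $u$ read as $\flat$, or the second pair, with $v'$ read as $\flat$.
\end{itemize}
The remaining values are arbitrary. Put $w(i,j)=\#$ if $i<0$ or $j<0$, and otherwise
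$$w(i,j)=f\big(w(i-1,j),\,w(i,j-1)\big).$$
By induction, for $i,j\ge0$, the entry $w(i,j)$ is the content of cell $(i-j)/2$ at time $(i+j)/2$ if $i+j$ is even, and is a pair if $i+j$ is odd. So if $M$ halts at time $N$, then $w(N,N)$ is its answer, and the other answer does not occur in $w$. Symbols of $\Run$ occur exactly at the places $(t,t)$ with $0\le t<N$.

A \emph{colour} is a tuple $c=(\tau_1,\tau_2,r_1,r_2,b_1,b_2)$ of incoming symbols $\tau_i\in\Sigma\cup\{\#\}$, residues $r_i\in\mathbb Z_3$ and border flags $b_i\in\{0,1\}$. Writing $\sigma(c)=f(\tau_1,\tau_2)$, we require that $\sigma(c)\ne\no$, and that $b_1=b_2=0$ if $\sigma(c)\in\Run$. Let $o=(\#,\#,0,0,0,0)$. For $\{i,j\}=\{1,2\}$, write $c\prec_id$ if
\begin{gather*}
b_i(c)=0,\qquad \tau_i(d)=\sigma(c),\qquad r_i(d)=r_i(c)+1,\\
b_j(d)=b_j(c),\qquad r_j(d)=r_j(c),\qquad \tau_j(c)=\#\Rightarrow\tau_j(d)=\#.
\end{gather*}
If $M$ answers $\yes$ at time $N$, we colour the square $Q=\{0,\dots,N\}^2$ by
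$$\gamma(i,j)=\big(w(i-1,j),\ w(i,j-1),\ i\bmod3,\ j\bmod3,\ [i=N],\ [j=N]\big),$$
where the brackets denote truth values. Then $\gamma(0,0)=o$, and within $Q$ we have $\gamma(i,j)\prec_1\gamma(i+1,j)$ and $\gamma(i,j)\prec_2\gamma(i,j+1)$.

\begin{definition}
A \emph{net} is a set of coloured nodes with relations $\lhd_1,\lhd_2$ such that
\begin{description}
\item[(N1)] some node has colour $o$;
\item[(N2)] if $x\lhd_iy$, then the colours of $x$ and $y$ are related by $\prec_i$;
\item[(N3)] a node whose colour has $b_i=0$ has a $\lhd_i$-successor;
\item[(N4)] if $x\lhd_1y$ and $x\lhd_2z$, then $y\lhd_2v$ and $z\lhd_1v$ for some $v$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:net}
If $M$ answers $\no$, then there is no net.
\end{lemma}
\begin{proof}
Let $N$ be the halting time. From a node of colour $o$, take a maximal $\lhd_1$-path $(x_{i,0})$ and a maximal $\lhd_2$-path $(x_{0,j})$, possibly infinite. Use (N4) to complete them to a rectangle $(x_{i,j})$. By (N2) and induction, the colour $c$ of $x_{i,j}$ has $\sigma(c)=w(i,j)$.

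No colour has $\sigma(c)=\no$, so the shorter path has some length $t<N$. Say it is the first. Then $x_{t,0}$ has $b_1=1$ by (N3), and hence so does $x_{t,t}$. This contradicts $w(t,t)\in\Run$. \qed
\end{proof}

\section{Iteration on planar bases}\label{sec:star}

Obtaining a grid from confluence and a modular colouring is a familiar technique in modal logic; compare \cite{Hem}. Here the grid lives among the states, and the basis only has to compute its colours.

\begin{proposition}\label{prop:star}
If $\C$ contains all planar graphs, then $\ddl^*$ is hard on $\C$.
\end{proposition}
\begin{proof}
Take an argument $p_c$ for each colour $c$, and say that a state has colour $c$ if $\cdia p_c$ holds. Let $\theta\in\ddl$ say the following.
\begin{itemize}
\item The state has exactly one colour $c$.
\item Every successor has colour $c$, or a colour $d$ with $c\prec_1d$ or $c\prec_2d$.
\item If $b_i(c)=0$, then some successor has a colour $d$ with $c\prec_id$.
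\end{itemize}
Put $\phi_M=\dia^*(\cdia p_o\wedge\bx^*\theta)$.

Suppose that $\cdia p_o\wedge\bx^*\theta$ holds at a state $q$. Take the states above $q$ as nodes, and let $\lhd_i$ consist of the steps along which the colours are related by $\prec_i$. Conditions (N1)--(N3) are immediate. For (N4), let $x\lhd_1y$ and $x\lhd_2z$, and let $v$ be a common successor of $y$ and $z$. The residues of $v$, minus those of $x$, lie in both $\{(1,0),(2,0),(1,1)\}$ and $\{(0,1),(0,2),(1,1)\}$. So the difference is $(1,1)$, which forces $y\lhd_2v$ and $z\lhd_1v$. By Lemma~\ref{lem:net}, $M$ does not answer $\no$.

Now let $M$ answer $\yes$ at time $N$. Take a circuit of NOR gates with two groups of $N$ inputs and an output gate $p_c$ for each colour. It is to make $p_c$ true iff $c=\gamma(i,j)$, where $i$ and $j$ count the true inputs in the two groups. Draw the circuit with all wires running upwards, and replace each crossing by a planar crossover made of NOR gates \cite{McColl}. The result is planar and acyclic.

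Regard inputs and gates as arguments, and wires as mandatory attacks. Let $q$ be the state consisting of all the gates. By (S2), at a state above $q$, a gate $g$ satisfies $\cdia g$ iff it evaluates to true when the present inputs are set to true and the others to false. A step adds at most one input. So $\cdia p_o\wedge\bx^*\theta$ holds at $q$. \qed
\end{proof}

\section{Fixed points on paths and stars}\label{sec:mu}

With fixed points, the formula can do the computing itself. The basis need only supply two counters that run down. The recursion we use is in the spirit of the simulation of cellular automata by heap games in \cite{LW}.

Suppose we are given $m\ge3$ and closed formulas $\lambda_{i,r}\in\ddl^\mu$ for $i\in\{1,2\}$ and $r\in\mathbb Z_m$. Read $\lambda_{i,r}$ as ``the $i$-th label is $r$''. An \emph{$i$-tick} is a step that lowers the $i$-th label by one. Its modality is
$$\dia_i\chi=\bigvee_r\big(\lambda_{i,r}\wedge\dia(\lambda_{i,r-1}\wedge\chi)\big),$$
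with dual $\bx_i$. Each of the following conditions on a state is expressed by a formula.
\begin{description}
\item[(T1)] For each $i$, exactly one $\lambda_{i,r}$ holds.
\item[(T2)] No step changes both labels, and no step raises a label by one.
\item[(T3)] $\bx_i\bot\to\bx_j\bx_i\bot$ holds for $i\ne j$.
\end{description}

\begin{definition}
The formulas $\lambda_{i,r}$ are \emph{counters for $\C$} if for every $N$ there are a finite $\C$-basis, a state $q_0$, and functions $n_1,n_2$ from the states above $q_0$ to $\mathbb N$, such that $n_1(q_0)=n_2(q_0)=N$ and at all these states:
\begin{itemize}
\item (T1) and (T2) hold;
\item an $i$-tick is possible iff $n_i>0$;
\item every $i$-tick lowers $n_i$ by one and leaves the other function unchanged.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:count}
If there are counters for $\C$, then $\ddl^\mu$ is hard on $\C$.
\end{lemma}
\begin{proof}
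Define $(T_\sigma)_{\sigma\in\Sigma}$ as the simultaneous least fixed point of
$$T_\sigma=\bigvee_{f(\tau_1,\tau_2)=\sigma}F_1(\tau_1)\wedge F_2(\tau_2),$$
where $F_i(\#)=\bx_i\bot$, and $F_i(\tau)=\dia_i\top\wedge\bx_iT_\tau$ for $\tau\in\Sigma$. As usual, simultaneous fixed points can be written as nested ones. Let $\theta$ express (T1)--(T3), and put $\phi_M=\dia^*(T_\yes\wedge\bx^*\theta)$.

Let $M$ answer $\yes$ at time $N$, and take the basis provided for $N$. Above $q_0$, condition (T3) follows from the properties of $n_1$ and $n_2$, and $T_{w(n_1,n_2)}$ holds by induction on $n_1+n_2$. So $q_0$ witnesses $\phi_M$.

Conversely, let $T_\yes\wedge\bx^*\theta$ hold at a state $q$ of any basis. Suppose that a state above $q$, with labels $(r,s)$, has a $1$-tick to $y$ and a $2$-tick to $z$. A common successor $v$ of $y$ and $z$ differs from each of them in at most one label. So its labels are $(r-1,s-1)$ or $(r,s)$, and (T2) excludes the latter. Thus $y\to v$ is a $2$-tick and $z\to v$ is a $1$-tick.

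If a state enters some $T_\sigma$ at some stage of the fixed-point iteration, then each of its tick successors has entered some $T_\tau$ at an earlier stage. Hence every sequence of ticks from $q$ is finite. Take maximal sequences of $1$-ticks and of $2$-ticks from $q$, of lengths $k$ and $l$. By the previous paragraph they extend to a rectangle $(q_{i,j})$ of ticks. By (T3), no $q_{k,j}$ has a $1$-tick and no $q_{i,l}$ has a $2$-tick.

Downward induction on $i+j$ now shows that $T_\sigma$ can hold at $q_{i,j}$ only if $\sigma=w(k-i,l-j)$. Hence $w(k,l)=\yes$, and $M$ does not answer $\no$. \qed
\end{proof}

\begin{lemma}\label{lem:path}
If $\C$ contains all paths, then there are counters for $\C$.
\end{lemma}
\begin{proof}
Take two disjoint chains of mandatory attacks $p_i\leftarrow y_{i,1}\leftarrow\dots\leftarrow y_{i,N}$, and let $q_0$ consist of $p_1$ and $p_2$. An \emph{$i$-flip} is a step that changes the truth value $\beta_i\in\mathbb Z_2$ of $\cdia p_i$. Its modality is
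$$\Delta_i\chi=\big(\cdia p_i\wedge\dia(\neg\cdia p_i\wedge\chi)\big)\vee\big(\neg\cdia p_i\wedge\dia(\cdia p_i\wedge\chi)\big).$$
An $i$-flip must add the first missing argument of the $i$-th chain, so each state has at most one. Let $n_i$ be the length of the maximal sequence of consecutive $i$-flips. It depends only on the $i$-th chain, and $n_i(q_0)=N$. For $r\in\{0,1,2\}$, the formula $\Delta_i^r\,\mu X.(\neg\Delta_i\top\vee\Delta_i^3X)$ says that $n_i\equiv r\pmod3$.

Let the $i$-th label be $(\beta_i,n_i\bmod3)\in\mathbb Z_2\times\mathbb Z_3\cong\mathbb Z_6$, with $(1,1)$ corresponding to $1$. A step affects at most one chain. A step that changes the $i$-th label by $\pm1$ changes $\beta_i$, so it is an $i$-flip. Every $i$-flip changes the label by $(1,-1)=-(1,1)$. So (T2) holds and the $i$-ticks are exactly the $i$-flips. \qed
\end{proof}

\begin{lemma}\label{lem:stars}
Suppose that $\C$ contains all stars. If the semantics is admissible, complete or preferred, or if $\C$ is closed under disjoint unions, then there are counters for $\C$.
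\end{lemma}
\begin{proof}
We use $N$ leaves of each of two kinds, with one optional attack belonging to each leaf. A leaf is \emph{pending} if it is present and its optional attack is not. We need a formula $s_i$ that holds iff some leaf of kind $i$ is pending.

If $\C$ is closed under disjoint unions, take two centres $p_1,p_2$. A leaf of kind $i$ has a mandatory attack on $p_i$ and an optional loop. By (S1), $s_i=\cdia\neg p_i$ works.

Under the admissible, complete or preferred semantics, one centre $p$ is enough. A leaf of kind $1$ has mandatory attacks to and from $p$, and an optional loop. A leaf of kind $2$ has a mandatory loop, a mandatory attack on $p$, and an optional attack from $p$. An admissible set attacks $p$ iff some present leaf of kind $1$ has no loop. An admissible set contains $p$ iff $p$ attacks all present leaves of kind $2$. So $s_1=\cdia\neg p$ and $s_2=\neg\cdia p$ work.

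In both cases, let $q_0$ consist of the centres, and let $n_i$ count the absent leaves of kind $i$. A step lowers at most one $n_i$, and by at most one. It therefore suffices to define $n_i\bmod3$ by formulas, and to use this as the $i$-th label.

Drop the index $i$. A step that makes $s$ true from a state where it is false must lower $n$. From any state, one step can make $s$ false while keeping $n$. If $n>0$, one step can also lower $n$ and give $s$ either value. Put
$$\Delta\chi=\dia\big(s\wedge\dia(\neg s\wedge\chi)\big).$$
On the states where $s$ is false, $\Delta$ is then the move of the game in which one or two matches are taken from a heap of $n$. By induction on $n$, the formula $Z=\mu X.\neg\Delta\neg\Delta X$ holds at such a state iff $3$ divides $n$. Hence
$$Z_0=\neg s\wedge Z,\qquad Z_1=\neg s\wedge\neg Z\wedge\dia Z_0,\qquad Z_2=\neg s\wedge\neg Z_0\wedge\neg Z_1$$
define the three residues among these states.

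At an arbitrary state, the successors satisfying $\neg s$ have exactly the values $n$ and, if $n>0$, $n-1$. So $\lambda_r=\dia Z_r\wedge\neg\dia Z_{r+1}$, with indices modulo $3$, holds iff $n\equiv r\pmod3$. \qed
\end{proof}

\section{The basic logic on apex bases}\label{sec:apex}

A formula of $\ddl$ sees only states of bounded size, so the nodes of the net must now be arguments. Our formula names a single argument $p$. We first show how it can recognize colours and edges in a suitable basis. We then show that a few axioms about these tests force a net in every basis.

Put $\In=\cdia p$ and $\Out=\cdia\neg p$. Put $\Le_k=\dia^k\In$ and, for $k\ge1$, $\Ex_k=\Le_k\wedge\neg\Le_{k-1}$. These say that at most, and exactly, $k$ steps are needed to get $p$ accepted. Let $\dia'\chi$ abbreviate $\dia(\Ex_1\wedge\chi)$. Assign distinct integers $s(c)\ge13$ to the colours. For $\ell\ge13$, $k\in\{2,4\}$ and colours $c\ne d$, define
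\begin{align*}
\rho_\ell&=\Ex_1\wedge(\dia')^{4\ell-8}\big(\neg\dia\Ex_{\ell+1}\wedge\neg\dia\Ex_{\ell-1}\\
&\hspace{9em}{}\wedge\dia(\In\wedge\dia\Ex_\ell)\wedge\dia(\In\wedge\dia\Ex_{\ell-2})\big),\\
\col_c&=\rho_{s(c)}\wedge\neg\rho_{s(c)+1},\\
\edge^k_{cd}&=\neg\Le_{k-1}\wedge\dia^k\big(\In\wedge\dia(\neg\Le_1\wedge\dia\col_c\wedge\dia\col_d)\big).
\end{align*}
Note that $\col_c$ implies $\Ex_1$. Let $\psi$ be the conjunction of the following axioms, for all colours $c\neq d$.
\begin{description}
\item[(A0)] $\In\wedge\bx^2(\In\leftrightarrow\neg\Out)$.
\item[(A1)] $\bx(\In\to\bx\Le_1)$.
\item[(A2)] $\bx^2\neg(\col_c\wedge\col_d)$.
\item[(A3)] $\bx^2(\col_c\to\bx(\Ex_1\to\col_c))$ and $\bx^2(\Ex_1\wedge\dia\col_c\to\col_c)$.
\item[(A4)] $\bx(\col_c\to\bx(\neg\Le_1\to\dia\col_c))$.
\item[(A5)] $\dia\col_o$, and whenever $b_i(c)=0$,
$$\bx\Big(\col_c\to\bigvee_{d:\,c\prec_id}\dia(\edge^2_{cd}\wedge\dia\col_d)\Big).$$
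\item[(A6)] $\bx^2(\edge^2_{cd}\to\bx^2(\neg\Le_3\to\edge^4_{cd}))$.
\item[(A7)] Whenever $c\prec_1d$, $c\prec_2c'$ and $d\prec_2d'$,
$$\bx^2\Big(\neg\Le_1\wedge\dia\col_{c'}\wedge\dia\col_{d'}\wedge\dia^2(\edge^4_{cd}\wedge\edge^4_{cc'}\wedge\edge^4_{dd'})\to\eta\Big),$$
where $\eta$ is $\edge^2_{c'd'}$ if $c'\prec_1d'$, and $\bot$ otherwise.
\end{description}

In a unanimous basis, a state is determined by its arguments. We then write $X\vDash\chi$ if $\chi$ holds at the state on $X\cup\{p\}$. Since steps may be idle, $\emptyset\vDash\bx^k\chi$ means that $X\vDash\chi$ whenever $|X|\le k$.

\subsection{The intended basis}

Let $M$ answer $\yes$, and take the coloured square $(Q,\gamma)$. We form a system of sets, called \emph{blocks}. Each pair of grid neighbours in $Q$ is a block. In addition, each $u\in Q$ gets twelve blocks of size $s(\gamma(u))$, called its \emph{tags}. A tag consists of $u$ and of new vertices that lie in no other block.

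Take arguments $x_v$ and $h_v$ for each vertex $v$, an argument $z_e$ for each block $e$, and an argument $g_{v,e}$ for each $v\in e$. The unanimous basis $\B_M$ has the attacks
$$z_e\to g_{v,e}\to x_v\to p\qquad\text{and}\qquad h_v\to x_v.$$
Thus $x_v$ is an objection to $p$, $h_v$ is a final reply to it, and $g_{v,e}$ is a reply that $z_e$ can undermine. The basis is finite and acyclic. Deleting $p$ leaves a subdivided grid with trees attached, so $G(\B_M)$ is apex.

Let $X$ be a finite set of arguments. Call $g_{v,e}$ \emph{active} if $g_{v,e}\in X$ and $z_e\notin X$. Among the vertices $v$ with $x_v\in X$ and $h_v\notin X$, let $\Lambda(X)$ consist of those with no active $g_{v,e}$. We call these \emph{open}. Let $P_e(X)$ consist of those for which $g_{v,e}$ is the only active one. By (S2), $X\vDash\In$ iff $\Lambda(X)=\emptyset$. Steps affect $\Lambda$ as follows.
\begin{itemize}
\item Adding $x_v$ opens $v$ or changes nothing.
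\item Adding $h_v$ or $g_{v,e}$ closes $v$ or changes nothing. Adding $h_v$ always closes an open $v$.
\item Adding $z_e$ opens exactly the vertices of $P_e(X)$.
\end{itemize}
No other step changes $\Lambda$. Consequently $X\vDash\Le_k$ iff $|\Lambda(X)|\le k$. A step that preserves $|\Lambda|$ preserves $\Lambda$. For $j\ge2$, some step raises $|\Lambda|$ by $j$ iff some $P_e$ has size $j$.

\begin{lemma}\label{lem:col}
In $\B_M$, if $|X|\le10$, then $X\vDash\col_c$ iff $\Lambda(X)=\{u\}$ for some $u\in Q$ of colour $c$.
\end{lemma}
\begin{proof}
We may assume $\Lambda(X)=\{u\}$. It suffices to show, for $\ell\ge13$, that $X\vDash\rho_\ell$ iff $u\in Q$ and $s(\gamma(u))\ge\ell$.

Suppose $X\vDash\rho_\ell$, and let $Y$ be the set reached by the $\dia'$-steps. Then $\Lambda(Y)=\{u\}$, and no $P_e(Y)$ has size $\ell$ or $\ell-2$. A step that closes $u$ adds $u$ to at most one $P_e$, where $u\in e$, and changes these sets in no other way. So $u$ lies in blocks $e,e'$ with $|P_e(Y)|=\ell-1$ and $|P_{e'}(Y)|=\ell-3$. These blocks are distinct, so $u\in Q$. Also $|e|\ge\ell$, so $e$ is a tag of $u$ and $s(\gamma(u))\ge\ell$.

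Conversely, let $u\in Q$ and $s(\gamma(u))\ge\ell$. Associate with a tag $e$ of $u$ the arguments $z_e$, all $g_{v,e}$, and all $x_v,h_v$ with $v\in e\setminus\{u\}$. These twelve sets are disjoint, so $X$ misses the sets of two tags $e$ and $e'$. For $\ell-1$ vertices $v\in e\setminus\{u\}$, add $g_{v,e}$ and then $x_v$. Do the same for $\ell-3$ vertices of $e'\setminus\{u\}$.

This takes $4\ell-8$ steps and keeps $\Lambda=\{u\}$. Now $|P_e|=\ell-1$ and $|P_{e'}|=\ell-3$, while the other sets $P_{e''}$ have size at most $10<\ell-2$. This gives the two negative conjuncts. Adding $g_{u,e}$ or $g_{u,e'}$ witnesses the two positive ones. \qed
\end{proof}

\begin{lemma}\label{lem:edge}
In $\B_M$, let $k\in\{2,4\}$, $|X|\le k$ and $c\ne d$. Then $X\vDash\edge^k_{cd}$ iff $|\Lambda(X)|=k$ and $\Lambda(X)$ contains grid neighbours of colours $c$ and $d$.
\end{lemma}
\begin{proof}
The colour formulas are evaluated at sets of size at most $2k+2\le10$, so Lemma~\ref{lem:col} applies.

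Suppose that the formula holds. Then $|\Lambda(X)|=k$, so $X=\{x_v\mid v\in\Lambda(X)\}$. Each of the $k$ steps leading to $\In$ closes a vertex, so none adds an objection. The next step opens at least two vertices, so it adds some $z_e$, and these vertices lie in $e\cap\Lambda(X)$. By $\dia\col_c\wedge\dia\col_d$, there are exactly two, both lie in $Q$, and their colours are $c$ and $d$. A block with two vertices of $Q$ is a pair of grid neighbours.

Conversely, let $e=\{u,v\}\subseteq\Lambda(X)$ be such a pair. Close $u$ and $v$ by $g_{u,e}$ and $g_{v,e}$, and close the other open vertices by their final replies. Then add $z_e$. Exactly $u$ and $v$ are now open, and either can be closed in one step. \qed
\end{proof}

\begin{lemma}\label{lem:true}
In $\B_M$ we have $\emptyset\vDash\psi$.
\end{lemma}
\begin{proof}
(A0) follows from (S2). For (A1), if $\{y\}\vDash\In$, then $y$ is not an objection, so $\{y,y'\}$ contains at most one. (A2) and (A3) follow from Lemma~\ref{lem:col}, since a step between states satisfying $\Ex_1$ preserves $\Lambda$.

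In (A4), the two sets are $\{x_u\}$ and $\{x_u,x_v\}$, and we add $h_v$. In (A5), $x_{(0,0)}$ witnesses $\dia\col_o$. From $\{x_u\}$, we add $x_v$ for the next vertex $v$ in direction $i$, and then $h_u$. (A6) follows from Lemma~\ref{lem:edge}.

The premise of (A7) gives two open vertices of colours $c'$ and $d'$. They lie in a set of four vertices that contains neighbours of colours $c,d$, neighbours of colours $c,c'$, and neighbours of colours $d,d'$. The four colours have distinct residue pairs, so each occurs once. The residues also determine the direction of each adjacency. Hence the four vertices form a unit square, with the vertex of colour $d'$ next after the vertex of colour $c'$ in direction $1$. So $c'\prec_1d'$, and $\edge^2_{c'd'}$ holds. \qed
\end{proof}

\subsection{Extracting a net}

In an arbitrary basis, the axioms need not have their intended meaning. The main difficulty concerns (A5). It supplies a \emph{pair} of arguments that behaves as though it contained a new colour. We must show that the new argument has this colour on its own, although the language cannot retract the old one. For this we use properties of admissibility.

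\begin{lemma}\label{lem:sound}
If $\emptyset\vDash\psi$ in some unanimous basis, then there is a net.
\end{lemma}
\begin{proof}
By (A0), $p$ has no loop. Call $x$ a \emph{challenge} if $\{x\}\nvDash\In$. Say that $y$ \emph{answers} a challenge $x$ if $\{x,y\}\vDash\In$.

\smallskip\noindent\emph{Claim 1. The challenges are exactly the loop-free attackers of $p$, and $p$ attacks none of them.}

If $x$ is a challenge, then $\{x\}\vDash\Out$ by (A0). So an admissible set attacks $p$, and $x$ is a loop-free attacker of $p$. Conversely, let $x$ be such an attacker. By (S4) and (A0), $p$ does not attack $x$. So $\{x\}\nvDash\In$ by (S2).

\smallskip\noindent\emph{Claim 2. An argument $y$ answers a challenge $x$ iff $y$ attacks $x$, $y$ has no loop, and there is no attack between $y$ and $p$. In that case $x$ does not attack $y$.}

If $\{x,y\}\vDash\In$, then some admissible set contains $p$ and attacks $x$. It cannot contain $x$, and $p$ does not attack $x$. So it is $\{p,y\}$, and the conditions follow. Conversely, under these conditions the state is $y\to x\to p$, possibly with an attack from $x$ to $y$. That attack is excluded by (S4) and (A0), and then (S2) gives $\In$.

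In particular, no challenge answers a challenge.

\smallskip\noindent\emph{Claim 3. If $X\vDash\In$, then every challenge in $X$ is answered by a member of $X$. If $y$ answers both $x$ and $x'$, then $\{x,x',y\}\vDash\In$.}

The first statement follows from (S1) and Claims 1 and 2. For the second, Claim 2 shows that $y$ is unattacked in this state and attacks all attackers of $p$. So $p$ is in the grounded set, and (S1) applies.

\smallskip
Say that $x$ has colour $c$ if $\{x\}\vDash\col_c$. Such an $x$ is a challenge, and its colour is unique by (A2).

\smallskip\noindent\emph{Claim 4. A set of $k$ arguments with distinct colours satisfies $\neg\Le_{k-1}$.}

Otherwise, by Claim 3 and the pigeonhole principle, some $y$ answers two of them, say $x$ and $x'$. By Claim 3, $\{x,x'\}$ satisfies $\Le_1$ but not $\In$, so it satisfies $\Ex_1$. By (A3) it inherits the colours of both $x$ and $x'$, contrary to (A2).

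\smallskip\noindent\emph{Claim 5. If $x$ has colour $c\ne d$ and $\{x,x'\}\vDash\neg\Le_1\wedge\dia\col_d$, then $x'$ has colour $d$.}

By (A1), $x'$ is a challenge. Choose $y$ with $\{x,x',y\}\vDash\col_d$. This set satisfies $\Ex_1$, so $\{x,x',y,z\}\vDash\In$ for some $z$. By Claim 3, each of $x,x'$ is answered by $y$ or by $z$. No argument answers both, since $\{x,x'\}\nvDash\Le_1$. So $y$ answers exactly one of them, and the other, call it $x''$, is answered by $z$.

It follows that $\{x''\}\vDash\Ex_1$. Since $y$ answers a challenge, it is not one, and (A1) gives $\{x'',y\}\vDash\Le_1$. Since $y$ does not answer $x''$, we get $\{x'',y\}\vDash\Ex_1$. Thus all three sets in
$$\{x''\}\subseteq\{x'',y\}\subseteq\{x,x',y\}$$
satisfy $\Ex_1$, and the last satisfies $\col_d$. Two applications of (A3) show that $x''$ has colour $d$. So $x''\ne x$, and therefore $x''=x'$.

\smallskip
Now take the coloured arguments as nodes. For $x$ of colour $c$ and $y$ of colour $d$, put $x\lhd_iy$ if $c\prec_id$ and $\{x,y\}\vDash\edge^2_{cd}$. Then (N2) holds by definition. Conditions (N1) and (N3) follow from (A5) and Claim 5.

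For (N4), let $x\lhd_1y$ and $x\lhd_2z$, where $x,y,z$ have colours $c,d,c'$. Since $b_2(d)=b_2(c)=0$, we have $y\lhd_2v$ for some $v$, of colour $d'$ say. The four colours have distinct residue pairs, so $\{x,y,z,v\}\vDash\neg\Le_3$ by Claim 4. By (A6), this set satisfies $\edge^4_{cd}$, $\edge^4_{cc'}$ and $\edge^4_{dd'}$. By Claim 4 and (A4), $\{z,v\}\vDash\neg\Le_1\wedge\dia\col_{c'}\wedge\dia\col_{d'}$. So $\{z,v\}$ satisfies the premise of (A7), and the conclusion gives $z\lhd_1v$. \qed
\end{proof}

\begin{proposition}\label{prop:apex}
If $\C$ contains all apex graphs, then $\ddl$ is hard on $\C$, already for formulas that name a single argument.
\end{proposition}
\begin{proof}
It remains to deal with optional attacks. Let $n$ be the modal depth of $\psi$, and put
$$\phi_M=\langle p\rangle\Big(\psi\wedge\bx^n\big((\langle p\rangle\In\to[p]\In)\wedge(\langle p\rangle\Out\to[p]\Out)\big)\Big).$$
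In a unanimous basis, a $p$-step from a state containing $p$ is idle, so the second conjunct is trivially true. Hence, if $M$ answers $\yes$, then $\B_M\vDash\phi_M$ by Lemma~\ref{lem:true}.

Now suppose that $\B\vDash\phi_M$, with witnessing state $q$. Let $\bar\B$ be the unanimous basis with attacks $U$. For a state $r=(S,E)$, put $\bar r=(S,U|_S)$. The map $r\mapsto\bar r$ sends steps of $\B$ to steps of $\bar\B$. Conversely, every successor of $\bar r$ in $\bar\B$ is a successor of $r$ in $\B$, and is its own image.

If $r$ is within $n$ steps of $q$, then both $r$ and $\bar r$ are $p$-successors of $r$, so they agree on $\In$ and $\Out$. These are the only atoms of $\psi$. So the map is a bisimulation up to depth $n$, and $\emptyset\vDash\psi$ in $\bar\B$. By Lemmas~\ref{lem:sound} and~\ref{lem:net}, $M$ does not answer $\no$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
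The conditions are sufficient by Proposition~\ref{prop:dec}. They are necessary by Proposition~\ref{prop:apex} for (1), by Proposition~\ref{prop:star} for (2), and by Lemmas~\ref{lem:count}--\ref{lem:stars} for (3). \qed
\end{proof}

\begin{corollary}
In each undecidable case of Theorem~\ref{thm:main}, the formulas valid on finite $\C$-bases are not recursively enumerable. If $\C$ contains all apex graphs, the same is true of the $\ddl$-formulas valid on finitary $\C$-bases.
\end{corollary}
\begin{proof}
Finite $\C$-bases can be listed and checked, so the formulas that are not valid on them are recursively enumerable. If the valid ones were too, validity would be decidable.

For a finitary basis, the set $D$ in Lemma~\ref{lem:shrink}(a) can be chosen finite. So $\ddl$ has the same validities on finitary $\C$-bases as on finite ones. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:conc}

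Over minor-closed classes, each of the three languages has its own boundary of decidability. For $\ddl^*$ and $\ddl^\mu$, the boundaries stay the same if validity is taken to mean truth at all reachable states. Indeed, that notion reduces to ours by prefixing $\bx^*$, and our hard formulas have the form $\dia^*\chi$. For $\ddl$, our lower bound uses the fact that deliberation starts from the empty framework, and we leave open whether truth at all states is decidable.

Computation tree logic, also proposed in \cite{PD}, lies between $\ddl^*$ and $\ddl^\mu$. It is therefore undecidable on planar bases, and decidable when a path and a star are omitted. We do not know its exact boundary. Finally, we have not treated the stable semantics. It violates (S1) and (S3), since a remote argument can destroy all extensions, and it would be interesting to know whether this moves the boundary for $\ddl$.

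\end{document}
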